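\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal investment with Gaussian autoregressive prices and exponential utility:
a short proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of De\'ak and R\'asonyi on maximizing exponential utility
when the price is a first-order Gaussian autoregression. The theorem identifies the optimal
strategy and its performance for an investor who follows the price and for one who knows only its
initial value. A telescoping sum shows that, in both cases, the density of the price increments
becomes an even function when it is multiplied by the exponential loss of the proposed strategy.
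Optimality and uniqueness then follow from $\cosh\geq 1$, with no integrability condition on the
competing strategies. We also correct a constant in the long-horizon asymptotics.
\end{abstract}

\textbf{MSC (2020):} Primary 93E20; Secondary 91G10.

\smallskip

\textbf{Keywords:} exponential utility; Gaussian autoregressive process; symmetrization

\section{Introduction}

When a price remembers its past, an investor may profit from watching it. One way to measure this
profit is to compare her with a second investor, who must fix all his positions at time $0$.
De\'ak and R\'asonyi \cite{dr} carried out this comparison exactly for exponential utility and
a Gaussian autoregressive price.

Their formulae are short, but the derivation is long. For the first investor it is an induction
on the horizon $T$, in which the wealth is expanded as a quadratic form in the noise, and the
determinant and one entry of the inverse of a $T\times T$ matrix are evaluated. For the second
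investor a system of $T$ first-order conditions is solved separately. In the present paper both
problems are settled by one telescoping sum and a change of sign in an integral.

The closest work since \cite{dr}, and the shortest route to the theorem that we know of in the
literature, is that of Dolinsky and Zuk \cite{dz}. They treat arbitrary non-degenerate Gaussian
increments observed with a delay. For a fixed initial price, our two problems are their cases of
zero and of maximal delay. They decompose the precision matrix of the increments (which is
immediate in these two cases) and factorize the Gaussian density. They then verify optimality by
relative entropy duality, which requires showing that every strategy of finite expected utility
has zero expected gain under the dual measure. To recover the formulae of \cite{dr} from theirs,
one must still compute the precision matrix of the autoregressive model, its determinant and its
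action on the mean vector.

Lemma \ref{key} below is an instance of the factorization in Step III of the proof in \cite{dz}.
The idea behind it, that the exponential loss of the optimal strategy is proportional to the density
of a martingale measure, is classical, see \cite{six,frittelli}. The simplification lies in three
points. The factorization for the first investor is obtained by telescoping, so no matrix appears.
The factorization for the second investor is read off from the first by setting the initial price to $0$.
Finally, the duality argument is replaced by symmetrization, a standard device for exponential
moments (compare \cite{pena}). This involves only positive integrands, so the integrability of gains
never has to be discussed. No result from these papers is used in our proof.

Let us also mention that Bodnar, Parolya and Schmid \cite{bps} treat related vector autoregressive
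models by backward induction. Continuous-time models of Ornstein--Uhlenbeck type are studied in
\cite{dolinsky,fs,gnr}. Our telescoping sum is the discrete counterpart of rewriting the
Ornstein--Uhlenbeck likelihood by It\^o's formula, as in Section 3.1 of \cite{dolinsky}.

The rest of this section recalls the model, in the notation of \cite{dr}. The theorem is stated
in Section 2 and proved in Section 3.

The market consists of a bank account paying no interest and of a risky asset with price
\begin{equation}\label{model}
X_t=\alpha X_{t-1}+\sigma\varepsilon_t,\qquad\text{that is,}\qquad
X_t-X_{t-1}=\beta X_{t-1}+\sigma\varepsilon_t,\qquad t\geq 1.
\end{equation}
Here $\alpha\in\mathbb{R}$, $\beta:=\alpha-1$ and $\sigma>0$. The random variables
$X_0,\varepsilon_1,\varepsilon_2,\ldots$ are independent, each $\varepsilon_t$ is $N(0,1)$, and the law of
$X_0$ is arbitrary. Put $\mathcal{F}_t:=\sigma(X_0,\ldots,X_t)$ and fix an integer horizon $T\geq 1$.

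Let $\Phi$ be the set of all real-valued sequences $\phi=(\phi_t)_{1\leq t\leq T}$ in which
$\phi_t$ is $\mathcal{F}_{t-1}$-measurable. Let $\Phi_0\subset\Phi$ consist of those in which every
$\phi_t$ is $\mathcal{F}_0$-measurable. Starting from zero capital, the strategy $\phi$ yields the
terminal wealth
\[
L_T^{\phi}:=\sum_{t=1}^T\phi_t(X_t-X_{t-1}).
\]
With $U(x):=-e^{-x}$, the first investor maximizes $\mathbb{E}U(L_T^{\phi})\in[-\infty,0)$ over
$\Phi$, and the second maximizes it over $\Phi_0$.

\section{Results}

Set $\theta_t^T:=1-(T-t)\beta$ and
\begin{equation}\label{gamma}
\gamma_\beta(T):=\prod_{k=0}^{T-1}(1+k\beta^2)=
\begin{cases}
\beta^{2T}\,\Gamma(T+1/\beta^2)/\Gamma(1/\beta^2) & \text{if }\beta\neq 0,\\
1 & \text{if }\beta=0.
\end{cases}
\end{equation}
The second equality follows from $\Gamma(x+1)=x\Gamma(x)$.

\begin{theorem}[De\'ak and R\'asonyi {\cite[Theorem 2.1]{dr}}]\label{main}
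The following hold in the model \eqref{model}.
\begin{enumerate}
\item The strategies
\begin{equation}\label{strategies}
\phi_t^*:=\frac{\beta\theta_t^T}{\sigma^2}X_{t-1},\qquad
\eta_t^*:=\frac{\beta\theta_t^T}{\sigma^2}X_0,\qquad 1\leq t\leq T,
\end{equation}
are the almost surely unique maximizers of the expected utility over $\Phi$ and over $\Phi_0$,
respectively.

\item In their respective classes they also maximize the conditional expected utility given
$X_0=z$, and
\begin{equation}\label{cond}
\mathbb{E}\big[U(L_T^{\phi^*})\,\big|\,X_0=z\big]
=-\frac{1}{\sqrt{\gamma_\beta(T)}}\,e^{-\frac{\beta^2z^2}{2\sigma^2}T},\qquad
\mathbb{E}\big[U(L_T^{\eta^*})\,\big|\,X_0=z\big]=-e^{-\frac{\beta^2z^2}{2\sigma^2}T}.
\end{equation}

\item If $|\alpha|<1$, $X_0$ is $N(0,1)$ and $\mathrm{var}(X_t)=1$ for all $t$, then
\begin{equation}\label{stat}
\mathbb{E}U(L_T^{\phi^*})=-\sqrt{\frac{\beta+2}{(2-(T-1)\beta)\,\gamma_\beta(T)}},\qquad
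\mathbb{E}U(L_T^{\eta^*})=-\sqrt{\frac{\beta+2}{2-(T-1)\beta}}.
\end{equation}

\item For each fixed $\beta$ we have $\gamma_\beta(T)/h_\beta(T)\to 1$ as $T\to\infty$, where
$h_0(T):=1$ and, for $\beta\neq 0$,
\begin{equation}\label{asymp}
h_\beta(T):=\frac{(\beta^2)^{1-1/\beta^2}}{\Gamma(1/\beta^2)}
\sqrt{2\pi\Big(T-1+\frac{1}{\beta^2}\Big)}
\left(\frac{1+(T-1)\beta^2}{e}\right)^{T-1+1/\beta^2}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus watching the price divides the minimal expected loss $\mathbb{E}e^{-L_T^\phi}$ by
$\sqrt{\gamma_\beta(T)}$, whatever the law of $X_0$.

Formula \eqref{asymp} corrects a misprint. In the arXiv version of \cite{dr}, the factor
$\Gamma(1/\beta^2)$ stands in the numerator of $h_\beta$. With that definition the ratio in part 4
tends to $\Gamma(1/\beta^2)^{-2}$, which equals $1/36$ for $\beta=-1/2$. The calculation that closes
the proof in \cite{dr} agrees with \eqref{asymp}.

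\section{Computations and proofs}

We write $z$ for the initial price, $x=(x_1,\ldots,x_T)$ for the price increments and
$y_t:=z+x_1+\cdots+x_t$ for the prices, so that $y_0=z$. By \eqref{model}, given $X_0=z$ the
increments have the density
\[
p_z(x):=(2\pi\sigma^2)^{-T/2}\exp\Big(-\frac{1}{2\sigma^2}\sum_{t=1}^T(x_t-\beta y_{t-1})^2\Big).
\]
For $\phi\in\Phi$, the position $\phi_t$ is a Borel function of $(z,x_1,\ldots,x_{t-1})$; for
$\phi\in\Phi_0$ it is a function of $z$ alone. The wealth is $L_T^\phi(z,x)=\sum_{t=1}^T\phi_tx_t$, and the
conditional expected utility given $X_0=z$ is $-J(\phi,z)$, where
\[
J(\phi,z):=\int_{\mathbb{R}^T}e^{-L_T^\phi(z,x)}p_z(x)\,\mathrm{d}x\in(0,\infty].
\]
Define also
\[
c(z):=e^{-\frac{\beta^2z^2}{2\sigma^2}T},\qquad
q(x):=(2\pi\sigma^2)^{-T/2}\exp\Big(-\frac{1}{2\sigma^2}\sum_{t=1}^T\big(1+(T-t)\beta^2\big)x_t^2\Big).
\]

\begin{lemma}\label{key}
For all $z\in\mathbb{R}$ and $x\in\mathbb{R}^T$,
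\begin{align}
e^{-L_T^{\phi^*}(z,x)}\,p_z(x)&=c(z)\,q(x),\label{first}\\
e^{-L_T^{\eta^*}(z,x)}\,p_z(x)&=c(z)\,p_0(x).\label{second}
\end{align}
\end{lemma}

\begin{proof}
Expanding the square and then using $2y_{t-1}x_t=y_t^2-y_{t-1}^2-x_t^2$, we get
\begin{align*}
(x_t-\beta y_{t-1})^2+2\beta\theta_t^Ty_{t-1}x_t
&=x_t^2+\beta^2y_{t-1}^2-2(T-t)\beta^2y_{t-1}x_t\\
&=\big(1+(T-t)\beta^2\big)x_t^2+\beta^2\big[(T-t+1)y_{t-1}^2-(T-t)y_t^2\big].
\end{align*}
Sum over $t=1,\ldots,T$. The square brackets telescope to $Tz^2$. Dividing by $-2\sigma^2$ and
exponentiating gives \eqref{first}.

Since $y_{t-1}=z+(x_1+\cdots+x_{t-1})$, definition \eqref{strategies} shows that
$L_T^{\phi^*}(z,x)=L_T^{\eta^*}(z,x)+L_T^{\phi^*}(0,x)$. Applying \eqref{first} at $z$ and then at $0$,
we obtain
\[
e^{-L_T^{\eta^*}(z,x)}\,p_z(x)=c(z)\,e^{L_T^{\phi^*}(0,x)}\,q(x)=c(z)\,p_0(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
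We begin with the investor who follows the price. Fix $z$ and $\phi\in\Phi$. Put
$u_t:=\phi_t-\phi_t^*$, which is a function of $x_1,\ldots,x_{t-1}$, and
\[
I_t:=\int_{\mathbb{R}^T}e^{-\sum_{s=1}^tu_sx_s}\,q(x)\,\mathrm{d}x,\qquad 0\leq t\leq T.
\]
By \eqref{first}, $J(\phi,z)=c(z)I_T$ and $J(\phi^*,z)=c(z)I_0$. Here $I_0$ is a product of
one-dimensional Gaussian integrals:
\[
I_0=\prod_{t=1}^T\big(1+(T-t)\beta^2\big)^{-1/2}=\gamma_\beta(T)^{-1/2}.
\]
For $t\geq 1$, the substitution $x_t\mapsto-x_t$ leaves $q$ and $u_1,\ldots,u_t$ unchanged. Averaging
the expressions for $I_t$ before and after this substitution yields
\begin{equation}\label{cosh}
I_t=\int_{\mathbb{R}^T}e^{-\sum_{s=1}^{t-1}u_sx_s}\cosh(u_tx_t)\,q(x)\,\mathrm{d}x\geq I_{t-1}.
\end{equation}
The integrands are positive, so this holds whether or not the integrals are finite. Hence
\[
J(\phi,z)\geq J(\phi^*,z)=c(z)\,\gamma_\beta(T)^{-1/2}.
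\]
If equality holds, then $I_T=\cdots=I_0<\infty$, and \eqref{cosh} forces $u_t=0$ for every $t$ and
almost every $x$.

We turn to the investor who knows only $X_0$. Fix $z$ and $\eta\in\Phi_0$. Then $v:=\eta-\eta^*$
is a vector in $\mathbb{R}^T$ that does not depend on $x$. The probability density $p_0$ satisfies
$p_0(-x)=p_0(x)$, so \eqref{second} and the substitution $x\mapsto -x$ give
\[
J(\eta,z)=c(z)\int_{\mathbb{R}^T}e^{-v\cdot x}p_0(x)\,\mathrm{d}x
=c(z)\int_{\mathbb{R}^T}\cosh(v\cdot x)\,p_0(x)\,\mathrm{d}x\geq c(z),
\]
with equality exactly when $v=0$. This completes part 2.

Part 1 follows by integrating the two inequalities with respect to the law of $X_0$. For uniqueness,
note that both lower bounds are at most $1$, hence integrable. An optimal strategy must therefore
attain its bound for almost every $z$ under this law, and the equality cases above apply.

In part 3, $1=\mathrm{var}(X_1)=\alpha^2+\sigma^2$, so $\sigma^2=-\beta(\beta+2)$. As $X_0$ is $N(0,1)$,
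\[
\mathbb{E}\,c(X_0)=\Big(1+\frac{\beta^2T}{\sigma^2}\Big)^{-1/2}
=\Big(1-\frac{\beta T}{\beta+2}\Big)^{-1/2}=\sqrt{\frac{\beta+2}{2-(T-1)\beta}},
\]
and \eqref{stat} follows from \eqref{cond}.

In part 4, $\gamma_0=h_0=1$. For $\beta\neq 0$ put $r:=T-1+1/\beta^2$, so that
$1+(T-1)\beta^2=\beta^2r$. Then \eqref{gamma} and \eqref{asymp} read
\[
\gamma_\beta(T)=\frac{\beta^{2T}}{\Gamma(1/\beta^2)}\,\Gamma(r+1),\qquad
h_\beta(T)=\frac{\beta^{2T}}{\Gamma(1/\beta^2)}\,\sqrt{2\pi r}\,\Big(\frac{r}{e}\Big)^r.
\]
The claim is now Stirling's formula, $\Gamma(r+1)\sim\sqrt{2\pi r}\,(r/e)^r$ as $r\to\infty$.
\end{proof}

\end{document}
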